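# Sharp Limits on Vector-Field-Guided Constraint Following for Frictionless Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector-field-guided constraint-following control reduces path following to making a velocity-constraint error small. This article studies how small that error can be when an underactuated system must also keep its passive velocities bounded. We consider frictionless Lagrangian passive dynamics with bounded coefficients, paths with bounded derivatives, and disturbances of size $\delta$ on the passive coordinates. If any causal controller guarantees a sufficiently small ultimate constraint error $b$ and an ultimate passive speed $\Omega$, then $b(1+\Omega)^2\gtrsim\delta$. A system with two passive joints attains this order from a chosen initial state. With one passive revolute joint, the bound improves to $b\Omega\gtrsim\delta$ as $b\to0$. For a planar aircraft of mass $m_0$ on a regular path, we determine the exact asymptotic trade-off among constraint error, cross-track error, and roll rate. The least roll rate is asymptotic to $\delta/(m_0b)$, and requiring vanishing cross-track error multiplies it by $\pi/2$.

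## I. Introduction

Geometric path following asks a robot to reach a curve and travel along it, with no timetable imposed. Yin, Li, Liu, Yao, and Wang [1] solve this problem at the force level by treating the singularity-free guiding vector field (GVF) of [2] as a servo constraint. They prove that an ultimate constraint error $b$ gives an ultimate path error of at most $b/k_{\min}$, where $k_{\min}$ is the smallest guidance gain. Their controllers apply to underactuated systems, and the mismatched uncertainty need not be small because it drops out of the constraint-error dynamics.

That uncertainty still acts on the passive coordinates, which the theorems of [1] do not address. It is natural to ask whether a better controller could retain the same accuracy while also bounding the passive velocities.

Existing research does not settle this question. Aguiar, Hespanha, and Kokotović [3] show that path following can remove the $L_2$ limitation caused by unstable zero dynamics, even with an asymptotic speed assignment. Consolini, Maggiore, Nielsen, and Tosques [4] obtain bounded roll dynamics for the planar vertical take-off and landing (PVTOL) aircraft on a class of Jordan curves. Both results concern undisturbed systems. The fragility of undamped internal dynamics is well known, and Romero and Yi [5] analyze it for decaying perturbations under a particular controller. Trodden, Maestre, and Ishii [6] give disturbance levels that defeat every controller, for constrained discrete-time linear systems.

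A limit for the present problem must cover controllers that use the permitted constraint error to act on the nonlinear passive dynamics, including through vibration and resonance. The main contributions are twofold.

- **Lower bounds for all causal controllers.** Under the boundedness conditions of Assumption 1, frictionless passive dynamics force $b(1+\Omega)^2\gtrsim\delta$ for small $b$, from every initial state. In particular, if the constraint error always vanishes, some arbitrarily small disturbance makes the passive velocity unbounded. For one passive revolute joint, $b\Omega\gtrsim\delta$ as $b\to0$.
- **Matching constructions.** For the PVTOL model of [1] with a roll-torque disturbance, we find the asymptotic boundary of achievable performance, including its constant, on every regular path satisfying Assumption 1. We also construct a system with two passive joints that attains the general bound from a suitable initial state. Both exponents are therefore optimal.

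The proofs borrow several classical ideas. These are the Hamiltonian treatment of controlled coordinates [7], control with a guide in differential games [8], volume preservation in controllability arguments [9], adiabatic invariants and their failure at resonance [10], and energy control of a pendulum through its pivot [11].

Section II formulates the problem. Section III proves the lower bounds, Section IV gives the examples, and Section V concludes. The Appendix contains the PVTOL proof.

*Notation:* Dots denote time derivatives, primes denote derivatives with respect to another scalar argument, and $|\cdot|$ is the Euclidean norm. The mean of a $2\pi$-periodic function $Y$ is $\langle Y\rangle$. We write $n(\theta)=(\cos\theta,\sin\theta)^\top$ and $a(\theta)=n'(\theta)$.

## II. Preliminaries and problem formulation

### A. Underactuated mechanical systems

Let $q=(\zeta,\theta)$, where $\zeta\in\mathbb R^m$ must follow the path $\mathcal P=f(\mathbb R)$ and $\theta\in\mathbb R^r$, $r\ge1$, is passive. The passive coordinates obey

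$$
\frac{d}{dt}\frac{\partial L}{\partial\dot\theta}-\frac{\partial L}{\partial\theta}=d(t),\qquad
L=\tfrac12\dot\theta^\top G(q)\dot\theta+\dot\theta^\top S(q)\dot\zeta+\tfrac12\dot\zeta^\top D(q)\dot\zeta-U(q).
\tag{1}
$$

Given $\delta>0$, a disturbance $d$ is *admissible* if it is measurable and $|d(t)|\le\delta$.

**Assumption 1.** The functions $G,S,D,\nabla_\theta U$ are smooth and bounded, with bounded derivatives of every order. The matrix $G$ is uniformly positive definite. The map $f$ is smooth, and $f',f'',f'''$ are bounded.

*Remark 1.* With $\zeta$ the actuated coordinates, (1) covers carts carrying planar pendulum chains and revolute manipulators with frictionless passive joints. It also covers the PVTOL aircraft, as shown in Section IV. The lower bounds use no other equation of motion, so they allow unlimited actuator forces.

### B. Vector-field-guided constraint

Let $K=\operatorname{diag}(k_1,\dots,k_m)\succ0$ and $k_{\min}=\min_ik_i$. After replacing $w$ by $-w$ when $m$ is odd, the GVF and the constraint error $\beta$ of [1] are

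$$
\phi=\zeta-f(w),\quad \chi=f'(w)-K\phi,\quad \dot w=1+f'(w)^\top K\phi,\quad \beta=\dot\zeta-\chi.
\tag{2}
$$

Thus $\dot\phi=\beta-(I+f'f'^\top)K\phi$. The proof of [1, Proposition 2] establishes that, for bounded $\beta$,

$$
\limsup_{t\to\infty}|\phi|\le k_{\min}^{-1}\limsup_{t\to\infty}|\beta|.
\tag{3}
$$

Whenever $|\beta|\le b\le1$ and $|\phi|\le b/k_{\min}$, Assumption 1 gives

$$
\dot\zeta=f'(w)+O(b),\quad \dot w=1+O(b),\quad \dot\phi=O(b),\quad \dot\chi=f''(w)+O(b).
\tag{4}
$$

### C. Problem formulation

**Definition 1.** A *controller*, together with its initial state, assigns to each admissible $d$ a locally absolutely continuous solution $(q,\dot q,w)$ of (1)–(2) on $[0,\infty)$. The assignment is causal: disturbances that agree on $[0,t)$ produce states that agree on $[0,t]$. The controller *achieves* $(b,\Omega)$ if, for every admissible $d$,

$$
\limsup_{t\to\infty}|\beta|\le b,\qquad \limsup_{t\to\infty}|\dot\theta|\le\Omega.
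$$

The problem is to determine which pairs are achievable. A controller may be adaptive or discontinuous, and it may know the model and the disturbance history. Its transient may be arbitrarily large and may last for a time that depends on $d$.

## III. Main results

### A. Escapable sets

Fix a controller. Call a set of states *escapable* if every admissible disturbance history on any interval $[0,t_0)$ has an admissible continuation that puts the state outside the set at some $t\ge t_0$. Define

$$
E(b,\Omega)=\{|\beta|\le b,\ |\phi|\le b/k_{\min},\ |\dot\theta|\le\Omega\}.
$$

**Lemma 1 (Construction of disturbances).**

1. Given countably many escapable sets, one admissible disturbance puts the state outside each of them at arbitrarily late times.
2. Let $\Phi$ be a continuous $\mathbb R^r$-valued function of the state with $|\Phi|\le\delta$, and let $\eta>0$. Every history on $[0,t_0)$ has an admissible continuation along which $|d-\Phi|\le\eta$ for $t\ge t_0$.

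*Proof.* For the first claim, list the sets so that each occurs infinitely often. Escape them in turn, waiting one time unit after each exit. By causality, the concatenated disturbance retains all the exits.

For the second, hold $d$ at the current value of $\Phi$, and resample whenever $|d-\Phi|$ reaches $\eta$. Suppose the sampling times accumulated at a finite $t_*$, and extend $d$ by zero afterwards. Along the resulting trajectory, $\Phi$ would change by $\eta$ infinitely often before $t_*$. This contradicts continuity at $t_*$. ∎

By (3) and Lemma 1, a controller cannot achieve $(b,\Omega)$ if $E(b',\Omega')$ is escapable for some $b'>b$ and $\Omega'>\Omega$.

### B. General lower bound

**Proposition 1 (Escape).** Under Assumption 1, there are $b_0,C_*>0$, depending only on $L,f,K$, such that $E(b,\Omega)$ is escapable for every controller whenever

$$
0<b\le b_0,\qquad C_*b(1+\Omega)^2<\delta.
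$$

*Proof.* Constants in this proof do not depend on $b,\Omega,\delta$, or the controller. Put $\nu=1+\Omega$, $p=G\dot\theta+S\dot\zeta$, and

$$
H(\zeta,v,\theta,p)=\tfrac12(p-Sv)^\top G^{-1}(p-Sv)-\tfrac12v^\top Dv+U.
$$

Equation (1) becomes $\dot\theta=H_p$, $\dot p=-H_\theta+d$, evaluated at $v=\dot\zeta$. There is $C_0\ge1$ such that $|p|\le C_0\nu$ on $E(b,\Omega)$. Suppose that all continuations of some history remain in this set for $t\ge t_0$. Let $w_0=w(t_0)$.

*Step 1: An escaping guide.* Consider the following equation with independent variable $w$:

$$
\tilde\theta'=H_p(f,f',\tilde\theta,\tilde p),\qquad
\tilde p'=-H_\theta(f,f',\tilde\theta,\tilde p)+b\tilde p.
\tag{5}
$$

Its divergence is $rb$. Take an arbitrarily small ball of initial values at $w_0$, centered at $(\theta(t_0),p(t_0))$.

If all solutions from this ball kept $|\tilde p|<2C_0\nu$, they would exist for all $w\ge w_0$ with uniformly bounded $\tilde\theta'$. The image of the ball would then have at most polynomially growing volume. By Liouville's formula, however, its volume is proportional to $e^{rb(w-w_0)}$.

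Hence some solution, the *guide*, first reaches $|\tilde p|=2C_0\nu$ at a finite $w_1>w_0$. Extend it by constants outside $[w_0,w_1]$.

*Step 2: The disturbance tracks the guide.* For small $b_0$, (4) gives $\dot w\ge1/2$. Every continuation therefore reaches $w=w_1$ at a finite time $t_1$. Set

$$
y=\theta-\tilde\theta(w),\qquad z=(p-\tilde p(w))/\nu.
$$

For $|p|\le2C_0\nu$ and bounded $v$, the function $H_p$ and its $q$-derivatives are $O(\nu)$, while its $(v,p)$-derivatives are $O(1)$. The corresponding bounds for $H_\theta$ are $O(\nu^2)$ and $O(\nu)$. Using (4) and (5), on $[t_0,t_1]$ we obtain

$$
\dot y/\nu=G^{-1}z+O(|y|+b),\qquad
\dot z/\nu=d/\nu^2+O(|y|+|z|+b).
$$

Let $\sigma=z+\lambda y$. Since $G$ is bounded, a sufficiently large fixed $\lambda$ gives

$$
y^\top\dot y/\nu\le-3|y|^2+C|y|(|\sigma|+b),\qquad
\dot\sigma/\nu=d/\nu^2+O(|y|+|\sigma|+b).
$$

Apply Lemma 1 with $\eta=b$, taking $\Phi$ to be the projection of $-\mu\nu^2\sigma$ onto the ball of radius $\delta$. Put $W=|y|^2+|\sigma|^2$. For a sufficiently large fixed $\mu$, Young's inequality gives a constant $C_1\ge1$ such that

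$$
\dot W\le2\nu(-W+C_1^2b^2)
$$

while the projection is inactive.

Choose the ball in Step 1 so that $W(t_0)\le b^2$, and set $C_*=\mu C_1$. While the projection is inactive, $W\le C_1^2b^2$, and hence $\mu\nu^2|\sigma|\le C_*b\nu^2<\delta$. By continuity it remains inactive on all of $[t_0,t_1]$. At $t_1$,

$$
2C_0\nu=|\tilde p|\le|p|+\nu|z|\le C_0\nu+(1+\lambda)C_1b\nu.
$$

This is impossible when $b_0$ is small enough. ∎

**Theorem 1 (Limit on constraint-following accuracy).** Under Assumption 1, for every $\delta>0$ and every controller, some admissible disturbance either makes $\dot\theta$ unbounded or gives

$$
\limsup_{t\to\infty}|\beta|\ge
\min\left\{b_0,\ \frac{\delta}{C_*\bigl(1+\limsup_{t\to\infty}|\dot\theta|\bigr)^2}\right\}.
\tag{6}
$$

In particular, achieving $(b,\Omega)$ with $b<b_0$ requires $C_*b(1+\Omega)^2\ge\delta$.

*Proof.* Apply Lemma 1 to all the sets in Proposition 1 with rational $b$ and $\Omega$. If the resulting $\dot\theta$ were bounded and (6) failed, (3) would place the trajectory permanently in one of these sets. This contradicts its construction. ∎

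*Remark 2.* Suppose a continuous friction force of norm at most $k_f|\dot\theta|$ is added to (1). On $E(b,\Omega)$, the feedback $\Phi$ can cancel it at a cost of at most $k_f\Omega$. Proposition 1 then holds with $\delta-k_f\Omega$ in place of $\delta$.

### C. Systems with one passive joint

**Theorem 2 (One passive revolute joint).** Suppose Assumption 1 holds, $r=1$, and $G,S,D,U$ are $2\pi$-periodic in $\theta$. There is $c_*>0$, independent of $\delta$, with the following property. For each $\delta>0$ and all sufficiently small $b>0$, achieving $(b,\Omega)$ requires $b\Omega\ge c_*\delta$.

*Proof.* We find $c_1\in(0,1]$ such that $E(b,\Omega)$ is escapable when $b\Omega=c_1\delta$ and $b$ is small. Applying this with $2b$ proves the theorem with $c_*=c_1/2$.

Introduce

$$
\ell(\zeta)=\bigl\langle\sqrt{G(\zeta,\cdot)}\bigr\rangle,\qquad
\vartheta=\ell(\zeta)^{-1}\int_0^\theta\sqrt{G(\zeta,s)}\,ds.
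$$

The difference $\vartheta-\theta$ is periodic in $\theta$, so this change of coordinates preserves the form of $L$, its periodicity, and Assumption 1. The new passive inertia is $\ell^2$. The disturbance becomes $gd$, where $g=\partial\theta/\partial\vartheta$ is bounded and $g\ge c_0>0$.

Write $S,D,U$ for the new coefficients. Put $\hat S=S-\langle S(\zeta,\cdot)\rangle$ and

$$
I=\ell^2\dot\vartheta+S\dot\zeta-\hat Sf'(w).
$$

Differentiation using (1) gives

$$
\dot I=\dot\vartheta S_\vartheta(\dot\zeta-f')
+\tfrac12\dot\zeta^\top D_\vartheta\dot\zeta-U_\vartheta
-(\partial_\zeta\hat S[\dot\zeta])f'-\hat Sf''\dot w+gd.
$$

On $E(b,\Omega)$, (4) therefore yields $I=\ell^2\dot\vartheta+O(1)$ and

$$
\dot I=Z(w,\vartheta)+gd+O(b+b\Omega),
$$

where, with all coefficients evaluated at $\zeta=f(w)$,

$$
Z=\tfrac12f'^\top D_\vartheta f'-U_\vartheta-(\partial_\zeta\hat S[f'])f'-\hat Sf''.
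$$

Each term has zero mean in $\vartheta$. Hence $\Psi=\int_0^\vartheta Z(w,s)\,ds$ and $\Psi_w$ are bounded. For $|I|\ge1$, the corrected momentum $I_1=I-\ell^2\Psi/I$ satisfies

$$
\dot I_1=gd+O\bigl(b+c_1\delta+(1+\delta)/|I|\bigr),
$$

with a constant independent of $\delta$. Choose $c_1$ small, and then $I_*$ large and $b$ small. For $|I|\ge I_*$, the remainder is then at most $c_0\delta/2$, and $|I_1-I|\le1$.

Fix $\Omega_0$ so large that $|\dot\theta|>\Omega_0$ implies $|I|>I_*+2$ on $E(b,\Omega)$. For small $b$, Proposition 1 allows the disturbance to leave $E(b,\Omega_0)$. If the state is still in $E(b,\Omega)$, apply the constant torque $\delta\operatorname{sign}I$ from then on. While the state remains in that set, $|I_1|$ grows at rate at least $c_0\delta/2$, and $|I|>I_*$. Since $I$ is bounded on the set, the state must leave it. ∎

## IV. Examples attaining the bounds

### A. The PVTOL aircraft

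With a roll torque as its only uncertainty, the aircraft model of [1] is

$$
m_0\ddot\zeta=a(\theta)\tau_1+n(\theta)\tau_2-m_0\mathbf g,\qquad
J\ddot\theta=\tau_2+d,
\tag{7}
$$

where $\mathbf g=(0,g_0)^\top$. The inputs can assign $\ddot\zeta$ freely. Eliminating them gives

$$
J\ddot\theta=m_0n^\top(\ddot\zeta+\mathbf g)+d.
$$

This is (1) with $G=J$, $S=-m_0n^\top$, $D=0$, and $U=m_0g_0\cos\theta$.

Suppose the path is *regular*, meaning $\inf|f'|>0$. Write its unit tangent and normal as $T=n(\psi)$ and $N=a(\psi)$, where $\psi$ is a smooth tangent angle. For $|\phi|$ below a fixed constant, the implicit function theorem gives a unique $s$ near $w$ such that

$$
\zeta=f(s)+eN(s),\qquad s-w=O(|\phi|).
$$

The scalar $e$ is the *cross-track error*. It satisfies $\operatorname{dist}(\zeta,\mathcal P)\le|e|$ and remains meaningful at self-intersections. A controller *achieves* $(\varepsilon,b,\Omega)$ if it achieves $(b,\Omega)$ and also guarantees $\limsup|e|\le\varepsilon$.

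For $0\le\lambda\le1$, let $h_\lambda(\alpha)$ be $\sin\alpha$ clipped to $[-\lambda,\lambda]$. Define

$$
R_\lambda(\alpha)=\sqrt{\cos^2\alpha+(\sin\alpha-h_\lambda(\alpha))^2},\qquad
F(\gamma)=\min_{0\le\lambda\le1}\left\{\langle R_\lambda\rangle+\frac{2\lambda\gamma}{\pi}\right\}.
\tag{8}
$$

The function $F$ is continuous and nondecreasing on $[0,\infty)$, with $F(0)=2/\pi$. Since $R_\lambda\ge1-h_\lambda\sin\alpha$, we have $\langle R_\lambda\rangle\ge1-2\lambda/\pi$. Thus $F(\gamma)=1$ for $\gamma\ge1$. The right derivative of $\langle R_\lambda\rangle$ at zero is $-2/\pi$, so $F(\gamma)<1$ for $\gamma<1$. Set $F(\infty)=1$.

**Theorem 3 (Exact asymptotic trade-off).** Consider (7) on a regular path satisfying Assumption 1, with any gains $K$. Fix $\delta,c>0$ and $\gamma\in[0,\infty]$, and set

$$
\Omega=c/b,\qquad \varepsilon=\gamma b/\Omega.
$$

For all sufficiently small $b>0$:

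1. If $m_0cF(\gamma)<\delta$, no controller achieves $(\varepsilon,b,\Omega)$ from any initial state.
2. If $m_0cF(\gamma)>\delta$, a state feedback that is smooth apart from one switch achieves $(\varepsilon,b,\Omega)$ from every initial state.

*Proof.* See the Appendix. ∎

*Remark 3.* The limiting boundary is

$$
m_0\,b\,\Omega\,F(\varepsilon\Omega/b)=\delta.
$$

It does not depend on the path, the gains, gravity, or $J$. Let $\Omega^*(b)$ be the infimum of achievable roll-rate bounds, and let $\Omega_0^*(b)$ be the infimum when $e\to0$ is also required. The cases $\gamma=\infty$ and $\gamma=0$ give

$$
\Omega^*(b)\sim\frac{\delta}{m_0b},\qquad
\Omega_0^*(b)\sim\frac{\pi}{2}\,\frac{\delta}{m_0b}\qquad(b\to0).
$$

The first rate is compatible with a cross-track error of $m_0b^2/\delta$, and with no smaller fixed multiple of $b^2$. By comparison, (3) guarantees only $b/k_{\min}$.

*Remark 4.* Both control laws of [1] give $\beta\to0$ for (7), because $d$ does not enter the translational equation. By Theorem 1, an arbitrarily small torque can therefore make their roll rate unbounded. This is consistent with the theorems of [1], which concern the path and adaptation errors.

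### B. A system with two passive joints

With two passive joints, a controller can act on one angle while that angle is almost at rest, drawing a large force from the rotation of the other.

**Theorem 4 (Sharpness of the general bound).** There is a system satisfying Assumption 1, with $m=3$, two passive revolute joints, and a straight path, with the following property. For any gains $K$, there are $C,\Omega_0>0$ such that $(C\delta/\Omega^2,\Omega)$ is achievable from a suitable initial state for all $0<\delta\le1$ and $\Omega\ge\Omega_0$.

*Proof.* *The system.* Write $\zeta=(\zeta_1,y)$ with $y\in\mathbb R^2$, and let $f(w)=(w,0,0)$. Choose smooth, nonnegative, 4-periodic functions $A_1,A_2$ with $A_1+A_2=1$, such that $A_1=0$ on $[0,1]$ and $A_2=0$ on $[2,3]$. Let $Y(y)$ be smooth and compactly supported, with $|Y|\le1/4$ and $Y(y)=y$ for $|y|\le1/8$.

Take $S=0$, $D=I$, and $U=0$, and define $G$ by

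$$
\begin{aligned}
p^\top G^{-1}p={}&(p_1-p_2)^2
+A_1(\zeta_1)\bigl(1+2Y^\top n(\theta_2)\bigr)p_1^2\\
&+A_2(\zeta_1)\bigl(1+2Y^\top n(\theta_1)\bigr)p_2^2.
\end{aligned}
$$

This form is at least $(p_1-p_2)^2+\frac12\min(p_1^2,p_2^2)$, so Assumption 1 holds. The actuated equation is $\ddot\zeta=\tau+\frac12\nabla_\zeta(\dot\theta^\top G\dot\theta)$. The controller can thus assign $\ddot\zeta$ without knowing $d$.

*The controller.* Start at $\zeta=0$, $\dot\zeta=(1,0,0)$, $w=0$, and $p=(P,P)$, with $P$ large. Keep $\ddot\zeta_1=0$, so that $\zeta_1=w=t$. Put $x_i=p_i-P$.

The *windows* of joint $i$ are $[t_j,t_j+1]$, where $t_j=4j+2(i-1)$ and $j\ge0$. Fix a smooth $\varpi\ge0$ supported in $(0,1)$ with integral one. Keep $y=0$ outside the windows. In a window of joint $i$, impose

$$
y=P^{-2}x_i(t_j)\,\varpi(t-t_j)\,a(\vartheta),\qquad
\dot\vartheta=100(\theta_i-\vartheta),\quad \vartheta(t_j)=\theta_i(t_j).
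$$

The required $\ddot y$ depends only on time and on measured or stored states.

*The bounds.* Consider any initial interval on which $|x_1|,|x_2|\le13\delta$. For large $P$, we have $|y|\le1/8$ there. Outside its own windows, joint $i$ obeys $\dot x_i=d_i$. Inside them,

$$
\dot\theta_i=x_i-x_{3-i},\qquad
\dot x_i=-x_i(t_j)\,\varpi(t-t_j)\,(p_{3-i}/P)^2\cos(\theta_i-\vartheta)+d_i.
$$

Thus $|\dot\theta_i|\le26$, $|\theta_i-\vartheta|\le0.26$, and $|\dot\vartheta|\le26$ in the window. For $P\ge100$, the factor $(p_{3-i}/P)^2\cos(\theta_i-\vartheta)$ lies in $[1/2,3/2]$. Consequently,

$$
|x_i(t_j+4)|\le\tfrac12|x_i(t_j)|+4\delta,\qquad
\sup_{[t_j,t_j+4]}|x_i|\le|x_i(t_j)|+4\delta.
$$

Up to its first window, $|x_i|\le2\delta$. Induction gives $|x_i(t_j)|\le8\delta$ and $|x_i|\le12\delta$. By continuity, these estimates hold for all time.

It follows that $|\beta|=|\dot y+\operatorname{diag}(k_2,k_3)y|\le C'\delta/P^2$ and $|\dot\theta|\le C'P$, for a constant $C'$. Taking $P=\Omega/C'$ completes the proof. ∎

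## V. Conclusion

For the frictionless systems considered here, no causal redesign of vector-field-guided constraint following can combine vanishing constraint error with bounded passive velocity under all small disturbances. The optimal general exponent in the trade-off is one for a single passive revolute joint, and it is two when two passive joints are allowed. For the PVTOL aircraft, the asymptotic trade-off is given exactly by (8).

The matching controllers use the model and are tuned to the disturbance bound. They also permit rapid passive rotation, so their role is to establish sharpness. The best constraint error when full rotations are forbidden is not determined here.

## Appendix: Proof of Theorem 3

Constants may depend on the fixed data of the theorem and on fixed design choices. They do not depend on $b$ or on the trajectory.

### A. Momentum balance

Let $Q=[T(w)\ \ N(w)]$ and $\alpha=\theta+\pi/2-\psi(w)$. Then

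$$
a(\theta)=Qn(\alpha),\qquad n(\theta)=-Qa(\alpha).
$$

The momentum $\hat p=J\dot\theta-m_0n(\theta)^\top\beta$ satisfies

$$
\dot{\hat p}=d+m_0n(\theta)^\top(\dot\chi+\mathbf g)-m_0\dot\theta\,a(\theta)^\top\beta.
\tag{9}
$$

Consider a unit time interval on which $|\beta|\le b$ and $|\phi|\le b/k_{\min}$. All unlabelled integrals below are time integrals over such an interval. Let $\omega$ be the value of $\dot\theta$ at its start, and suppose $\rho=b+1/|\omega|$ is small.

By (4) and (9), $|\dot{\hat p}|\le C(1+b|\dot\theta|)$, while $\hat p=J\dot\theta+O(b)$. Gronwall's inequality gives $\dot\theta-\omega=O(1+b|\omega|)$. Since $\psi'$ is bounded,

$$
\dot\theta=\omega(1+O(\rho)),\qquad \dot\alpha=\omega(1+O(\rho)).
\tag{10}
$$

For bounded measurable $2\pi$-periodic $Y$ and Lipschitz $z$, it follows that

$$
\int Y(\alpha)z=\langle Y\rangle\int z
+O\bigl(\rho\|Y\|_\infty(\|z\|_\infty+\|\dot z\|_\infty)\bigr).
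\tag{11}
$$

To see this, insert $1=\dot\alpha/\omega+O(\rho)$ into $\int(Y-\langle Y\rangle)z$ and integrate by parts, using the bounded primitive of $Y-\langle Y\rangle$.

The vector $Q^\top(f''(w)+\mathbf g)$ is bounded and Lipschitz in time. By (4) and (11), the middle term of (9) therefore has integral $O(\rho)$. The change of $\hat p$ over the interval is

$$
\Delta\hat p=\int d-m_0\omega\int a(\theta)^\top\beta+O\bigl(\rho(1+b|\omega|)\bigr).
\tag{12}
$$

### B. Impossibility

By continuity of $F$, the bounds $b,\Omega$ and any finite $\varepsilon$ can be slightly enlarged while retaining $m_0cF(\gamma)<\delta$. By (3) and Lemma 1, it thus suffices to show that $E'=E(b,\Omega)\cap\{|e|\le\varepsilon\}$ is escapable.

Differentiating $\zeta=f(s)+eN(s)$ gives, on $E'$,

$$
\dot e=N(s)^\top\dot\zeta,\qquad
\dot s=\frac{T(s)^\top\dot\zeta}{|f'(s)|-\psi'(s)e}=1+O(b).
$$

Put

$$
z=N(s)^\top\chi=N(s)^\top\bigl(f'(w)-f'(s)-K\phi\bigr).
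$$

Both $z$ and $\dot z$ are $O(b)$, by (4) and the boundedness of $f'''$. Moreover,

$$
N(w)^\top\beta=\dot e-z+O(b^2).
\tag{13}
$$

Let $\lambda$ minimize (8), and write $h=h_\lambda(\alpha)$. For $\gamma=\infty$, take $\lambda=0$ and omit all terms involving $h$ or $\varepsilon$. Since $|a(\theta)-hN(w)|=R_\lambda(\alpha)$,

$$
a(\theta)^\top\beta\le bR_\lambda(\alpha)+hN(w)^\top\beta.
$$

Now integrate over a unit interval spent in $E'$. We have $\langle h_\lambda\rangle=0$ and $\langle|h_\lambda'|\rangle=2\lambda/\pi$. Equation (11) gives $\int hz=O(b\rho)$. Integration by parts, followed by (10) and (11), gives

$$
\int h\dot e\le2\varepsilon+\varepsilon|\omega|\bigl(2\lambda/\pi+O(\rho)\bigr).
$$

Combine these estimates with (13), $b|\omega|\le c$, and $\varepsilon\omega^2\le\gamma c$. We obtain

$$
|\omega|\int a(\theta)^\top\beta
\le b|\omega|\langle R_\lambda\rangle+\frac{2\lambda}{\pi}\varepsilon\omega^2+O(\rho)
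\le cF(\gamma)+O(\rho).
$$

For $d=\delta\operatorname{sign}\omega$, (12) then yields

$$
\operatorname{sign}(\omega)\,\Delta\hat p\ge\delta-m_0cF(\gamma)-O(\rho).
$$

There are fixed $\omega_0,\kappa>0$ such that the right side is at least $\kappa$ whenever $|\omega|\ge\omega_0$ and $b$ is small.

For small $b$, Proposition 1 allows the disturbance to leave $E(b,\omega_0+1)$ after any history. If the state is still in $E'$, then $|\dot\theta|>\omega_0+1$. Apply the constant torque of magnitude $\delta$ in the current direction of rotation.

While the state remains in $E'$, the momentum in that direction increases by at least $\kappa$ on each unit interval. Since $\hat p=J\dot\theta+O(b)$, the roll rate in that direction stays above $\omega_0$ at the start of each interval. The momentum is bounded on $E'$, so the state must leave $E'$. This proves the first claim.

### C. Construction of the feedback

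We may assume $\gamma\le1$, because $F(\gamma)=F(1)$ for larger $\gamma$.

*Step 1: A periodic profile.* For almost every $\alpha$, define the unit vector

$$
u^\lambda(\alpha)=\frac{(\cos\alpha,\ \sin\alpha-h_\lambda(\alpha))^\top}{R_\lambda(\alpha)}.
$$

It changes sign under $\alpha\mapsto\alpha+\pi$, so it has a periodic primitive $X^\lambda$ with the same symmetry. Since $u_2^\lambda\ge0$ on $[0,\pi]$,

$$
\max|X_2^\lambda|=\tfrac12\int_0^\pi u_2^\lambda\,d\alpha.
$$

This quantity is continuous in $\lambda$ by dominated convergence. It equals $1$ at $\lambda=0$ and $0$ at $\lambda=1$. Choose $\lambda$ so that it equals $\gamma$. Since $n(\alpha)^\top u^\lambda=R_\lambda+\lambda|u_2^\lambda|$,

$$
\langle n^\top u^\lambda\rangle=\langle R_\lambda\rangle+2\lambda\gamma/\pi\ge F(\gamma).
$$

Mollify $X^\lambda$ and multiply it by a factor slightly below one. This gives a smooth periodic $X$ whose derivative $u=X'$ satisfies

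$$
\max|u|<1,\qquad \mu_0:=\langle n^\top u\rangle>\delta/(m_0c).
$$

Also $\max|X_2|<\gamma$ if $\gamma>0$, and $X_2=0$ if $\gamma=0$.

Set $\gamma_1=1+\max|X_1|$, $\gamma_2=\gamma$, and $\varepsilon_i=\gamma_ib^2/c$. Fix $\eta\in(0,1/2)$ so small that

$$
\max|u|+\eta<1,\qquad (1-\eta)m_0c\mu_0>\delta,\qquad
\max|X_i|\le(1-\eta)(1-2\eta)\gamma_i.
\tag{14}
$$

*Step 2: The control law.* Use the error coordinates $x=(T(w)^\top\phi,\ e)^\top$. For small $\phi$ and $|\beta|\le1$,

$$
x=Q^\top\phi+O(|\phi|^2),\qquad \dot x=Q^\top\beta+O(|\phi|).
\tag{15}
$$

Let $[v]_\eta=(v+\sqrt{v^2+\eta^2})/2$. Choose a smooth $\varsigma:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1-\eta]$ and one on $[1,\infty)$. Define

$$
\Gamma_i=\varsigma(x_i/\varepsilon_i)[u_i(\alpha)]_\eta-\varsigma(-x_i/\varepsilon_i)[-u_i(\alpha)]_\eta,
\qquad v_i=b(u_i(\alpha)-\Gamma_i).
$$

If $\gamma=0$, instead set $\Gamma_2=0$ and $v_2=-x_2$.

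For each component with $\varepsilon_i>0$, the identity $u_i-[u_i]_\eta=-[-u_i]_\eta$ shows that

$$
|u_i-\Gamma_i|\le|u_i|+\eta/2.
\tag{16}
$$

It also shows that, when $|x_i|\ge\varepsilon_i$, the velocity $v_i$ points toward zero and has magnitude at least $b[-1]_\eta>0$.

First apply $\ddot\zeta=\dot\chi-\beta$. Then $\beta\to0$, and $\phi\to0$ by (3). When $|\phi|+|\beta|\le b$, switch permanently to the input that enforces

$$
\frac{d}{dt}(\dot x-v)=-(\dot x-v).
\tag{17}
$$

The coefficient of $\ddot\zeta$ in $\ddot x$ has rows $T(w)^\top$ and $N(s)^\top$, so it is invertible for small $\phi$. All other terms in (17) are smooth functions of the state. Thus (17) defines a smooth state feedback.

At the switch, $x$ and $\dot x-v$ are $O(b)$, and the latter then decays exponentially. The inward direction of $v$ keeps $x=O(b)$. Hence $\phi$ and $\beta$ remain $O(b)$, and the coordinates remain valid. Equation (9) excludes finite escape of $\dot\theta$.

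Each component with $\varepsilon_i>0$ eventually stays in $[-\varepsilon_i,\varepsilon_i]$. If $\gamma=0$, then $x_2,\dot x_2\to0$. In either case $\limsup|e|\le\varepsilon$, and (15) gives, for all sufficiently large times,

$$
\phi=O(b^2),\qquad \dot x=b(u-\Gamma)+O(b^2),\qquad \beta=bQ(u-\Gamma)+O(b^2).
\tag{18}
$$

By (14) and (16), for small $b$ we eventually have $|\beta|\le b$ and $|\phi|\le b/k_{\min}$.

*Step 3: The roll-rate bound.* Consider a sufficiently late unit interval with $|\omega|\ge(1-\eta)\Omega$, so that $\rho=O(b)$. For each component with $\varepsilon_i>0$, put

$$
z_i=x_i-(b/\omega)X_i(\alpha).
$$

By (10) and (18), $z_i=O(b^2)$ and $\dot z_i=-b\Gamma_i+O(b^2)$.

The correction $\Gamma_i$ has the sign of $x_i$ and vanishes unless $|x_i|\ge(1-\eta)\varepsilon_i$. By (14), $|bX_i/\omega|\le(1-2\eta)\varepsilon_i$. Hence $z_i\Gamma_i\ge\eta\varepsilon_i|\Gamma_i|$. Integrating $z_i\dot z_i$ gives

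$$
\eta\varepsilon_ib\int|\Gamma_i|=O(b^4),\qquad\text{so}\qquad \int|\Gamma_i|=O(b).
$$

Equations (11) and (18) now give $\int a(\theta)^\top\beta=b\mu_0+O(b^2)$. Substitution into (12) yields

$$
\operatorname{sign}(\omega)\,\Delta\hat p\le\delta-m_0b|\omega|\bigl(\mu_0-O(b)\bigr)+O(b).
$$

By (14), for small $b$ the right side is below a fixed negative constant. By (10), $\hat p$ keeps its sign on the interval. Thus $|\hat p|$ decreases by a fixed amount.

On a unit interval with $|\omega|<(1-\eta)\Omega$, (9) shows that $\hat p$ changes by only $O(1)$. Iterating these two alternatives gives

$$
\limsup_{t\to\infty}|\dot\theta|\le(1-\eta)\Omega+O(1)\le\Omega
$$

for small $b$. This proves the second claim. ∎
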